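# The Price of Accuracy in Fitting RUMs to Head-to-Head Contests

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model (RUM) explains choices by a distribution over rankings. Given the $n\times n$ matrix of winning probabilities in head-to-head contests, Almanza et al. (2022) showed how to find a RUM whose average error is within $\delta$ of the best possible, in time exponential in roughly $1/\delta^2$. We prove that this cost is necessary under the randomized Gap Exponential Time Hypothesis (Gap-ETH). Under this hypothesis, it takes time $2^{\Omega(n)}$ to distinguish matrices that a RUM represents *exactly* from matrices at average distance $\Omega(1/\sqrt n)$ from every RUM. We also give a deterministic algorithm that runs in time $2^{O(1/\delta^2)}\mathrm{poly}(n)$. Under Gap-ETH, the optimal exponent is therefore $\Theta(1/\delta^2)$, and the best accuracy attainable in polynomial time is $\Theta(1/\sqrt{\log n})$. With the same hypothesis, our reduction shows that the exponent $1/\delta^2$ of the classical additive approximation schemes for dense Max-Cut and for Feedback Arc Set in tournaments cannot be improved.

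## 1. Introduction

Random utility models are the standard description of a population of rational users. Each user ranks the items and, when offered a slate, takes the available item that she ranks highest. If only pairs are offered, the behavior of the population is summarized by a tournament matrix $P$, where $P_{i,j}$ is the probability that $j$ beats $i$. The basic computational task is to find the RUM closest to a given $P$.

Almanza et al. (2022) gave an algorithm for this task. It minimizes the average error to within $\delta=\log^{-0.49}n$ in polynomial time. The bottleneck is the Feedback Arc Set (FAS) algorithm of Frieze & Kannan (1999), which costs $2^{\widetilde O(1/\delta^2)}$.

Their experiments were far more encouraging than this guarantee. Many real matrices turned out to be exactly RUMs, and a heuristic found the exact fits. One could thus hope for a much faster algorithm, at least when a perfect fit exists. NP-hardness of the exact problem does not exclude, say, a running time of $2^{O(1/\delta)}\mathrm{poly}(n)$.

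Our main result is that, under randomized Gap-ETH, the exponent $1/\delta^2$ is necessary, even when $P$ is promised to be a RUM (Theorem 13 and Corollary 14). We match this bound with a deterministic algorithm that has no logarithmic factors in the exponent (Theorem 8). The methods extend to the $\ell_q$ error for every $q$. The table gives the exponent of the running time, up to factors polynomial in $n$ and $1/\delta$.

| Error measure | Algorithm | Lower bound under Gap-ETH |
|---|---|---|
| $1\le q<2$, including average error | $O(\delta^{-2})$ | $\Omega(\delta^{-2})$ |
| $2\le q<\infty$, including RMSE | $O(\delta^{-q}\log^4(2/\delta))$ | $\Omega(\delta^{-q})$ |
| uniform error | $O(n)$ | $\Omega(n)$, for a small constant $\delta$ |

**Our approach.** The lower bound for average error faces two obstacles.

The first is the size of the gap. A hard formula with $N$ variables has $\Theta(N)$ clauses, so a gadget reduction places the gap on about $N$ of the $N^2$ pairs. This gives $\delta\approx1/N$ and an exponent of only $1/\delta$. We instead express satisfiability through the Euclidean length of a vector. A Gaussian matrix converts Euclidean length into $\ell_1$ length, which spreads the gap over a constant fraction of the pairs and yields $\delta\approx1/\sqrt N$.

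The second obstacle is that we must *write down* the matrix of a RUM without knowing the satisfying assignment that generates it. The generic equivalence between optimization and membership does not help, because it loses polynomial factors in $\delta$. We construct a random solution whose second moments do not depend on the assignment. After the Gaussian embedding, the higher moments contribute only a small perturbation, and we cancel it exactly by mixing in a second distribution.

**Implications.** Assume randomized Gap-ETH.

- Fitting a RUM to accuracy $\alpha/\sqrt n$, for a small constant $\alpha$, is as hard as enumerating all subsets of the items, up to the constant in the exponent.
- Allowing a multiplicative factor on the optimal error does not help, since the optimum is zero in the positive instances.
- Estimating the maximum cut of a graph, or the minimum FAS of a tournament, to within $\delta n^2$ takes time $2^{\Omega(1/\delta^2)}$ (Corollary 15). Algorithms with exponent $\widetilde O(1/\delta^2)$ date from the 1990s. The best earlier lower bound that we know of is $2^{\Omega(1/\delta)}$.
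- The lower bound $2^{\Omega(1/\delta^2)}$ also holds for slates of any fixed size, though without the promise of a perfect fit (Corollary 16).

Section 2 discusses earlier work, and Section 3 fixes the definitions. Section 4 gives the algorithm and Section 5 the lower bound. Section 6 treats other dense problems, and Section 7 concludes. Two routine proofs are in the Supplementary Material.

## 2. Related work

The closest work is that of Almanza et al. (2022). They introduced the fitting problem and reduced it to additive approximation of FAS. They also proved that $O(\delta^{-2})$ permutations suffice to approximate any RUM on average, and that their separation oracle becomes NP-hard for uniform error. Chierichetti et al. (2023) extended the algorithm to slates of constant size. Deciding exactly whether a matrix is a RUM is NP-hard, by the equivalence of optimization and membership (Grötschel et al., 1988); see Chang et al. (2026) for a recent treatment.

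Additive approximation of dense problems goes back to Arora et al. (1999), Goldreich et al. (1998), and Frieze & Kannan (1999). The exponent $O(1/\delta^2)$ is known for Max-Cut (Mathieu & Schudy, 2008) and for the Gale–Berlekamp game (Karpinski & Schudy, 2009). Our algorithm combines the exhaustive sampling and linearization of Arora et al. with a standard chaining argument.

On the hardness side, Ailon & Alon (2007) proved NP-hardness of fully dense problems. The bound $2^{\Omega(1/\delta)}$ mentioned above follows from applying Gap-ETH to sparse instances. A similar gap between $1/\delta$ and $1/\delta^2$ appears in the bounds of Aaronson et al. (2014) for free games. Jain et al. (2019) obtained Gap-ETH-tight bounds for Ising models when the error is measured against the Frobenius norm of the couplings. That normalization admits sparse instances with large entries, whereas we need bounded entries. They also used Gaussian couplings to prove that one particular technique, correlation rounding, cannot be improved.

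Our reduction borrows three ideas.

- Randomly permuting the colors of a 3-coloring is the zero-knowledge device of Goldreich et al. (1991). Broadbent & Grilo (2020) used locally simulatable witnesses to prove hardness of a marginal consistency problem.
- Random embeddings of $\ell_2$ into $\ell_1$ are classical (Figiel et al., 1977). Regev & Rosen (2006) used them in hardness reductions for lattices.
- Products of bits can be encoded by comparisons. In particular, Boolean quadric polytopes are faces of linear ordering polytopes (Maksimenko, 2017). We need a version that is robust to average error.

## 3. Preliminaries

### 3.1. Discrete Choice and Random Utility Models

Let $[n]=\{1,\dots,n\}$. For a statement $E$, let $[E]$ be its indicator. For a permutation $\pi$, we write $i\prec j$ if $\pi(i)<\pi(j)$. A *RUM* $R$ is a distribution over permutations, and $R_{i,j}=\Pr_{\pi\sim R}[i\prec j]$. Algorithms output RUMs as explicit weighted lists.

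For vectors, $u\cdot v$ is the dot product and $|u|$ is the Euclidean length. For matrices we use *normalized* entrywise quantities,
$$\langle W,X\rangle=\operatorname*{avg}_{i,j}W_{ij}X_{ij},\qquad \|W\|_r=\Big(\operatorname*{avg}_{i,j}|W_{ij}|^r\Big)^{1/r}.$$
The operator norm is $\|W\|_{\rm op}$, and $W_i$ is row $i$ of $W$.

### 3.2. Tournaments and Feedback Arc Sets

A *tournament matrix* satisfies $P_{i,j}\ge0$ and $P_{i,j}+P_{j,i}=1$ for $i\ne j$. All input numbers are rationals with $\mathrm{poly}(n)$ bits. Let $X^\pi_{ij}=\operatorname{sgn}(\pi(i)-\pi(j))$. Up to an affine change of the objective, additive approximation of weighted FAS is the following problem.

**Problem 1.** *Given an antisymmetric $n\times n$ matrix $W$ and $\delta\in(0,1)$, find $\pi$ with $\langle W,X^\pi\rangle\ge\max_{\pi'}\langle W,X^{\pi'}\rangle-\delta$.*

Dynamic programming solves it exactly in time $2^n\mathrm{poly}(n)$ (Lawler, 1964).

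### 3.3. Approximating Tournaments by RUMs

**Definition 2.** *For $1\le q\le\infty$, let*
$$\rho_q(R,P)=\Big(\operatorname*{avg}_{i<j}|R_{i,j}-P_{i,j}|^q\Big)^{1/q},\qquad \epsilon_q(P)=\min_R\rho_q(R,P).$$

Thus $\rho_1$ is the average error, $\rho_2$ is the RMSE, and $\rho_\infty$ is the uniform error. These quantities are nondecreasing in $q$. We say that $P$ *is a RUM* if $\epsilon_1(P)=0$.

**Problem 3.** *Fix $q$. Given $P$ and $\delta\in(0,1)$, find a RUM $R$ with $\rho_q(R,P)\le\epsilon_q(P)+\delta$.*

### 3.4. The Hypothesis and Standard Tools

Throughout, Gap-ETH means the following randomized form (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Hypothesis 4 (Gap-ETH).** *There are constants $\alpha_0,\gamma_0,K_0>0$ with the following property. Given a 3CNF formula with $v$ variables and at most $K_0v$ clauses, no bounded-error randomized algorithm running in time $O(2^{\alpha_0v})$ can tell whether the formula is satisfiable or every assignment violates at least a $\gamma_0$ fraction of the clauses.*

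We start from 3-coloring. The next fact is standard (Papadimitriou & Yannakakis, 1991; Petrank, 1994), and Section A.1 recalls why the size is linear.

**Fact 5.** *For each $\gamma_0>0$ there are constants $d,\gamma_1>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses to graphs with $\Theta(m)$ edges and all degrees in $[1,d]$, such that:*

- *a satisfiable formula is mapped to a 3-colorable graph (a* yes-graph*);*
- *if every assignment violates a $\gamma_0$ fraction of the clauses, then every 3-coloring leaves at least a $\gamma_1$ fraction of the edges monochromatic (a* no-graph*).*

We also use four properties of Gaussians (Boucheron et al., 2013; O'Donnell, 2014).

**Fact 6.** *Let $g$ be a standard Gaussian vector.*

*(a) If $f$ is $L$-Lipschitz, then $\Pr[f(g)>\mathrm Ef(g)+t]\le e^{-t^2/(2L^2)}$ for $t>0$.*

*(b) If $f$ is Lipschitz, then $\operatorname{Var}f(g)\le\mathrm E|\nabla f(g)|^2$.*

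*(c) If $Z,Z'$ are centered and jointly Gaussian, and $f$ is Lipschitz, then $\mathrm E[f(Z)Z']=\mathrm E[f'(Z)]\,\mathrm E[ZZ']$.*

*(d) If $f$ has coefficients $\hat f_k$ in the orthonormal Hermite basis, and $u,u'$ are unit vectors, then $\mathrm E[f(g\cdot u)f(g\cdot u')]=\sum_k\hat f_k^2(u\cdot u')^k$.*

## 4. Minimizing Average Error

We first solve Problem 1. The natural approach guesses the positions of about $\delta^{-2}$ sampled items, at a cost of about $\log(1/\delta)$ bits each. We save this factor by guessing the less significant bits for fewer items.

**Theorem 7.** *Fix $r\in(1,\infty]$ and let $1/q+1/r=1$. If $\|W\|_r\le1$, then Problem 1 can be solved deterministically in time $2^{O(s)}\mathrm{poly}(n)$, where $s=O(\delta^{-2})$ if $r>2$, and $s=O(\delta^{-q}\log^4(2/\delta))$ if $r\le2$.*

*Proof.* It suffices to obtain error $O(\delta)$. Suppose first that $r\ge2$. We may assume that $r$ is finite, since $\|W\|_4\le\|W\|_\infty$. Pad $W$ with zeros so that $n$ is a power of two; this rescales the objective by a factor in $[1/4,1]$. Let $s=2^m$ be a parameter. If $s>n$, we use the exact algorithm, so assume $s\le n$.

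*Buckets.* Order $\{0,1\}^m$ lexicographically. A fractional assignment $x$ gives each item $i$ a probability vector $(x_{i,t})_{t\in\{0,1\}^m}$. Define
$$G_x(i,t)=\frac1n\sum_{j,t'}W_{ij}\,x_{j,t'}\operatorname{sgn}(t-t'),\qquad F(x)=\frac1n\sum_{i,t}x_{i,t}\,G_x(i,t).$$
Since $W_{ii}=0$, the function $F$ is affine in each item's vector. We can therefore round $x$, one item at a time, to an integral assignment without decreasing $F$. Then break all ties either by increasing index or by decreasing index. The values of the two resulting permutations average to the value of the assignment. So from any $x$ we obtain a permutation of value at least $F(x)$.

Conversely, cut an optimal permutation into $s$ consecutive buckets of equal size, and call this assignment $x^*$. A $1/s$ fraction of the ordered pairs lie within a bucket. By Cauchy–Schwarz, $F(x^*)\ge\mathrm{OPT}-s^{-1/2}$.

*Linearization.* Given a table $\widehat G$, a linear program maximizes
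$$H(x)=\frac1n\sum_i\Big(\sum_tx_{i,t}\widehat G(i,t)-\max_t\big|G_x(i,t)-\widehat G(i,t)\big|\Big).$$
We have $H(x)\le F(x)$ for every $x$. Moreover, $H(x^*)\ge F(x^*)-2\Delta$, where
$$\Delta=\operatorname*{avg}_i\max_t\big|G_{x^*}(i,t)-\widehat G(i,t)\big|.$$
The table thus yields a permutation of value at least $\mathrm{OPT}-s^{-1/2}-2\Delta$. It remains to list few tables, one of which has small $\Delta$.

*The list.* For a binary string $b$ of length $\ell\le m$, let $I_b$ be the set of items whose bucket in $x^*$ begins with $b$. Then $|I_b|=2^{-\ell}n$. Let $\mu_i(b)=\frac1n\sum_{j\in I_b}W_{ij}$. Splitting according to the first bit where two buckets differ gives
$$G_{x^*}(i,t)=\sum_{\ell=1}^m(2t_\ell-1)\,\mu_i\big(t_1\cdots t_{\ell-1}(1-t_\ell)\big).\tag{1}$$

Let $j_1,\dots,j_s$ be the values, at $s$ distinct points, of a random polynomial of degree at most three over $\mathbb F_n$. These are 4-wise independent uniform items. Put $s_\ell=\lceil s/\ell^2\rceil$. For $b$ of length $\ell$, estimate $\mu_i(b)$ by
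$$\frac1{s_\ell}\sum_{a\le s_\ell}W_{ij_a}[j_a\in I_b],$$
and define $\widehat G$ by substituting these estimates into (1).

The $s_\ell$ are nonincreasing. Hence the table is determined by the polynomial together with, for each $\ell$, the $\ell$th bits of the buckets of $j_1,\dots,j_{s_\ell}$. There are $\sum_\ell s_\ell\le3s$ such bits. The algorithm tries all of the at most $n^48^s$ possibilities and keeps the best permutation.

*The error.* Fix $\ell$. Let $e_b(w)$ be the estimation error for the string $b$ when the row is $w\in\mathbb R^n$; it is linear in $w$. Since the sets $I_b$ are disjoint,
$$\mathrm E\max_b|e_b(w)|\le\Big(\sum_b\mathrm E\,e_b(w)^2\Big)^{1/2}\le\frac{\ell}{\sqrt s}\Big(\operatorname*{avg}_jw_j^2\Big)^{1/2}.\tag{2}$$
If all $|w_j|\le\tau$, each centered summand has variance at most $\tau^22^{-\ell}$ and fourth moment at most $16\tau^42^{-\ell}$. Using 4-wise independence and $2^\ell\le s$,
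$$\sum_b\mathrm E\,e_b(w)^4\le\tau^4\Big(\frac{16}{s_\ell^3}+\frac{3\cdot2^{-\ell}}{s_\ell^2}\Big)\le\frac{19\,\tau^4\ell^62^{-\ell}}{s^2}.$$
Therefore
$$\mathrm E\max_b|e_b(w)|\le\frac{3\tau\,\ell^{3/2}\,2^{-\ell/4}}{\sqrt s}.\tag{3}$$

At level $\ell$, split $W$ into its entries of magnitude at most $\tau=2^{\ell/8}$ and the rest. The second part has $\|\cdot\|_2$-norm at most $\tau^{-(r-2)/2}$. Apply (3) to the first part and (2) to the second, then average over the rows and sum over the levels:
$$\mathrm E\Delta\le\frac1{\sqrt s}\sum_{\ell=1}^m\Big(3\ell^{3/2}2^{-\ell/8}+\ell\,2^{-\ell(r-2)/16}\Big).$$
This is $O(s^{-1/2})$ for $r>2$, and $O(s^{-1/2}\log^2s)$ for $r=2$. Some polynomial does at least as well as the expectation, which proves both cases.

Finally, let $r<2$. Delete the entries of magnitude above $\tau=\delta^{-(q-1)}$. This changes every value by at most $\tau^{1-r}=\delta$. The remaining matrix has squared $\|\cdot\|_2$-norm at most $\tau^{2-r}=\delta^{-(q-2)}$. Rescale it, and apply the case $r=2$ with accuracy $\delta^{q/2}$. ∎

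We pass to RUMs through the duality of Almanza et al. (2022), with gradient ascent in place of the ellipsoid method.

**Theorem 8.** *Problem 3 can be solved deterministically in time*

- *$2^{O(\delta^{-2})}\mathrm{poly}(n)$, for fixed $1\le q<2$;*
- *$2^{O(\delta^{-q}\log^4(2/\delta))}\mathrm{poly}(n)$, for fixed $2\le q<\infty$;*
- *$2^n\mathrm{poly}(n,1/\delta)$, for $q=\infty$.*

*For $q\le2$, the output is uniform over a multiset of $O(\delta^{-2})$ permutations.*

*Proof.* Let $Q_{ij}=P_{j,i}-P_{i,j}$, with zero diagonal, and let $X^R=\mathrm E_{\pi\sim R}X^\pi$. Then $\|Q-X^R\|_q=2(1-1/n)^{1/q}\rho_q(R,P)$. The factor is at least one, so it suffices to minimize $\|Q-X^R\|_q$ to within $\delta$.

Let $\mathcal B$ be the set of antisymmetric $W$ with $\|W\|_r\le1$, where $1/q+1/r=1$. Then
$$\|Q-X^R\|_q=\max_{W\in\mathcal B}\langle W,Q-X^R\rangle.$$
The $\|\cdot\|_2$-radius of $\mathcal B$ is at most $D$, where $D=1$ for $q\le2$ and $D=n$ otherwise.

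Start from $W^{(1)}=0$ and run $T=\lceil16D^2/\delta^2\rceil$ rounds. In round $t$, solve Problem 1 for $W^{(t)}$ with accuracy $\delta/2$, obtaining $\pi_t$. This uses Theorem 7, or the exact algorithm if $q=\infty$. Let $W^{(t+1)}$ be the projection onto $\mathcal B$ of $W^{(t)}+\frac{D}{2\sqrt T}(Q-X^{\pi_t})$. For $q=1$ the projection is entrywise clipping. In general it is a convex program, which we solve to negligible error.

Let $R$ be uniform over $\pi_1,\dots,\pi_T$. Since $\|Q-X^{\pi_t}\|_2\le2$, the regret bound for projected gradient ascent (Zinkevich, 2003) gives
$$\|Q-X^R\|_q\le\operatorname*{avg}_t\langle W^{(t)},Q-X^{\pi_t}\rangle+\frac{2D}{\sqrt T}.$$
The last term is at most $\delta/2$. If $R^*$ is an optimal RUM, then each term of the average is at most $\langle W^{(t)},Q-X^{R^*}\rangle+\delta/2\le\|Q-X^{R^*}\|_q+\delta/2$. ∎

For average error, any accuracy $\delta=\Omega(1/\sqrt{\log n})$ is thus attainable in polynomial time.

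## 5. A Matching Lower Bound

The reduction has three steps. We (i) encode colorings as sign vectors with known second moments, (ii) turn these moments into a dense matrix of correlations, and (iii) encode the correlations as a tournament. Implicit constants in this section depend only on those of Fact 5.

### 5.1. Solutions with Known Second Moments

**Lemma 9.** *There is a constant $\gamma\in(0,1)$ with the following property. From a graph $(V,E)$ as in Fact 5, one can compute in polynomial time two symmetric $N\times N$ matrices $\Gamma$ and $B$, with $N=\Theta(|E|)$ and $O(1)$ nonzero entries per row, such that*
$$\Gamma\succeq0,\qquad\Gamma_{jj}=1\ \text{ for all } j,\qquad0\preceq B\preceq I,\qquad B\Gamma=\Gamma.$$
*In particular, $\|\Gamma\|_{\rm op}=O(1)$. Moreover:*

*(a) For a yes-graph, there is a random $x\in\{\pm1\}^N$ with $\mathrm E\,xx^\top=\Gamma$ and $\mathrm E(x\cdot x')^4=O(N^2)$, where $x'$ is an independent copy of $x$.*

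*(b) For a no-graph, $x^\top Bx\le(1-\gamma)N$ for every $x\in\{\pm1\}^N$.*

*Proof.* Let
$$h_1=(1,1,-1,-1),\qquad h_2=(1,-1,1,-1),\qquad h_3=(1,-1,-1,1).$$
These vectors are orthogonal, and $\pm h_1,\pm h_2,\pm h_3$ are exactly the sign vectors of length four with sum zero.

The vector $x$ has a block $x_v$ of four coordinates for each vertex $v$. Orient the edges arbitrarily. For each edge $e=uv$, color $c\in[3]$, and sign $\tau\in\{\pm1\}$, it has two more coordinates $z^+_{e,c,\tau}$ and $z^-_{e,c,\tau}$. Thus $N=4|V|+12|E|\le20|E|$. Let $Lx=0$ be the system
$$\sum_{i=1}^4x_{v,i}=0,\qquad h_c\cdot x_u+\tau\,h_c\cdot x_v-2z^+_{e,c,\tau}-2z^-_{e,c,\tau}=0.\tag{4}$$

Next, introduce real parameters $\xi=(a_{v,c},\,b_{e,c,\tau})$, and define a linear map $x=U\xi$ by
$$x_v=\sum_{c=1}^3a_{v,c}h_c,\qquad z^\pm_{e,c,\tau}=a_{u,c}+\tau a_{v,c}\pm b_{e,c,\tau}.\tag{5}$$
Since $h_c\cdot x_v=4a_{v,c}$, we have $LU=0$. Each row of $U$ has exactly three nonzero entries, all equal to $\pm1$. Both $L$ and $U$ have bounded entries and $O(1)$ nonzero entries in each row and column.

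Fix an integer constant $\Lambda\ge\|L\|_{\rm op}^2$, and set
$$\Gamma=\tfrac13UU^\top,\qquad B=I-\tfrac1\Lambda L^\top L.$$
These matrices have the stated algebraic properties.

(a) Take a proper coloring and permute its three colors uniformly at random; call the result $\chi$. Set
$$a_{v,c}=\pm[\chi(v)=c],\qquad b_{e,c,\tau}=\pm\big[c\notin\{\chi(u),\chi(v)\}\big],$$
with all signs independent and uniform. In every coordinate of (5), exactly one of the three terms is nonzero. Hence $x=U\xi\in\{\pm1\}^N$.

The parameters are uncorrelated, and each is nonzero with probability $1/3$. So $\mathrm E\,\xi\xi^\top=I/3$, and $\mathrm E\,xx^\top=\Gamma$.

Given $\chi$ and $x'$, the quantity $x\cdot x'=\xi\cdot U^\top x'$ is a weighted sum of independent signs. Its variance is at most $|U^\top x'|^2=O(N)$. Its fourth moment is at most three times the square of the variance.

(b) Let $x\in\{\pm1\}^N$. If the equation of a vertex $v$ holds, then $x_v=\pm h_c$ for a unique $c$, and we give $v$ the color $c$. Color the other vertices arbitrarily.

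Suppose that an edge $uv$ is monochromatic with color $c$, and that the equations of both endpoints hold. Then $|h_c\cdot x_u+\tau h_c\cdot x_v|=8$ for one choice of $\tau$, so the corresponding edge equation fails. Hence every monochromatic edge has a failed equation either at one of its endpoints or among its own. At least $\gamma_1|E|/d$ equations therefore fail, each by at least one in absolute value. It follows that
$$x^\top Bx=N-\frac{|Lx|^2}{\Lambda}\le\Big(1-\frac{\gamma_1}{20d\Lambda}\Big)N.\qquad∎$$

### 5.2. Spreading the Gap

Let $\mathcal C$ be the convex hull of the $M\times N$ matrices $yx^\top$, where $y\in\{\pm1\}^M$ and $x\in\{\pm1\}^N$. Its support function is
$$\omega(W)=\max_{C'\in\mathcal C}\langle W,C'\rangle=\frac1{MN}\max_{x\in\{\pm1\}^N}\sum_{a=1}^M|W_a\cdot x|.$$
The following standard observation will turn an approximate representation into an exact one.

**Observation 10.** *If every row of a matrix $S$ has Euclidean length at most $1/2$, then $S\in\mathcal C$.*

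*Proof.* For a uniform sign vector $x$, Khintchine's inequality gives $\mathrm E|w\cdot x|\ge|w|/2$. Hence, for every $W$,
$$MN\,\omega(W)\ge\tfrac12\sum_a|W_a|\ge\sum_aW_a\cdot S_a.$$
No hyperplane separates $S$ from $\mathcal C$. ∎

The next theorem is the core of the reduction.

**Theorem 11.** *There is a constant $\beta>0$ and a randomized polynomial-time algorithm that maps a graph as in Fact 5 to rational matrices $C,W\in[-1,1]^{M\times N}$, with $N=\Theta(|E|)$ and $N\le M=O(N)$, such that with probability $1-o(1)$:*

*(a) for a yes-graph, $C\in\mathcal C$;*

*(b) for a no-graph, $\langle W,C\rangle\ge\omega(W)+\beta/\sqrt N$.*

*Proof.* Take $\Gamma$, $B$ and $\gamma$ from Lemma 9. Let $\eta=\gamma/25$ and $M=\lceil2N/\eta^2\rceil$. Write $\operatorname{clip}(t)=\max(-1,\min(1,t))$, applied coordinatewise to vectors. For a standard Gaussian $Z$, put
$$\psi(t)=\operatorname{clip}(t/\eta),\qquad\kappa=\mathrm E[Z\psi(Z)],\qquad\kappa_0=\mathrm E|Z|=\sqrt{2/\pi}.$$
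Since $0\le|t|-t\psi(t)\le\eta$, we have $\kappa_0-\eta\le\kappa\le\kappa_0$.

Sample independent standard Gaussian vectors $g_1,\dots,g_M\in\mathbb R^N$, and define the rows
$$C_a=\frac{(1-\eta)\kappa}{\sqrt N}\,\Gamma g_a,\qquad W_a=\operatorname{clip}(\eta Bg_a).\tag{6}$$
Each entry of $C$ is Gaussian with variance $O(1/N)$, so all entries lie in $[-1,1]$ with probability $1-o(1)$. We analyze these real matrices and round them at the end.

*Proof of (a).* Fix $g_1,\dots,g_M$, and draw $x$ as in Lemma 9(a). Given $x$, draw each $y_a\in\{\pm1\}$ with mean $\psi(g_a\cdot x/\sqrt N)$. Then $C^*=\mathrm E\,yx^\top$ belongs to $\mathcal C$. Let $\phi(t)=\psi(t)-\kappa t$. Since $\mathrm E\,xx^\top=\Gamma$,
$$C^*_a=\frac\kappa{\sqrt N}\Gamma g_a+e(g_a),\qquad\text{where}\quad e(g)=\mathrm E_x\Big[\phi\Big(\frac{g\cdot x}{\sqrt N}\Big)x\Big].\tag{7}$$
The vector $e(g)$ depends on the unknown coloring. We show that it is short.

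The function $\psi$ is odd and bounded by one, and its Hermite coefficient of degree one is $\kappa$. So $\phi$ has only odd degrees $k\ge3$, and $\sum_k\hat\phi_k^2\le1$. Put $\theta=x\cdot x'/N\in[-1,1]$. Fact 6(d) and Lemma 9(a) give
$$\mathrm E_g|e(g)|^2=\mathrm E_{x,x'}\Big[N\theta\sum_{k\ge3}\hat\phi_k^2\theta^k\Big]\le N\,\mathrm E\,\theta^4=O(1/N).$$

The function $\phi$ is $(1/\eta)$-Lipschitz. Thus, for any unit vector $u$, Cauchy–Schwarz gives
$$u\cdot\big(e(g)-e(g')\big)\le\frac1{\eta\sqrt N}\,\mathrm E_x\big[|(g-g')\cdot x|\,|u\cdot x|\big]\le\frac{\|\Gamma\|_{\rm op}}{\eta\sqrt N}\,|g-g'|.$$
So $|e(g)|$ has mean $O(N^{-1/2})$ and is $O(N^{-1/2})$-Lipschitz. By Fact 6(a) and a union bound, $|e(g_a)|\le\eta/4$ for all $a$, with probability $1-Me^{-\Omega(N)}$.

In that event, (6) and (7) show that the matrix
$$S=\frac{C-(1-\eta)C^*}{\eta}$$
has rows of length at most $1/4$. By Observation 10, $S\in\mathcal C$. Hence $C=(1-\eta)C^*+\eta S\in\mathcal C$.

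*Proof of (b).* For a standard Gaussian vector $g$, write $w=Bg$ and $\bar w=\operatorname{clip}(\eta w)/\eta$. Each $w_j$ has variance at most one, so $\Pr[|w_j|\ge1/\eta]\le\eta^2$.

We first bound $\omega(W)$ from above. Fix $x\in\{\pm1\}^N$. The Gaussian $w\cdot x$ has variance
$$|Bx|^2\le x^\top Bx\le(1-\gamma)N.$$
The function $g\mapsto(w-\bar w)\cdot x$ is odd, so it has mean zero. Since $\|B\|_{\rm op}\le1$, its gradient has squared length at most $\sum_j[\,|w_j|\ge1/\eta\,]$. By Fact 6(b), its second moment is at most $\eta^2N$.

Consequently, the function $f_x(g)=|\bar w\cdot x|/\sqrt N$ satisfies
$$\mathrm Ef_x(g)\le\kappa_0\sqrt{1-\gamma}+\eta\le\kappa_0-8\eta.$$
The function $f_x$ is 1-Lipschitz, so $\operatorname{avg}_af_x(g_a)$ is $M^{-1/2}$-Lipschitz in $(g_1,\dots,g_M)$. It exceeds its mean by $\eta$ with probability at most $e^{-\eta^2M/2}\le e^{-N}$. A union bound over the $2^N$ vectors $x$ gives, with probability $1-o(1)$,
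$$\omega(W)=\frac\eta{\sqrt N}\max_x\operatorname*{avg}_af_x(g_a)\le\frac\eta{\sqrt N}(\kappa_0-7\eta).\tag{8}$$

We now bound $\langle W,C\rangle$ from below. Let $p(g)=\bar w\cdot\Gamma g/N$. Since $\mathrm E[w_j(\Gamma g)_j]=(B\Gamma)_{jj}=1$, Fact 6(c) gives
$$\mathrm E\,p(g)=\operatorname*{avg}_j\Pr[|w_j|<1/\eta]\ge1-\eta^2.$$
Also $|p(g)|\le\|\Gamma\|_{\rm op}|g|^2/N$, so $p(g)$ has variance $O(1)$. By Chebyshev's inequality, $\operatorname{avg}_ap(g_a)\ge1-\eta$ with probability $1-o(1)$. Then
$$\langle W,C\rangle=\frac\eta{\sqrt N}(1-\eta)\kappa\operatorname*{avg}_ap(g_a)\ge\frac\eta{\sqrt N}(\kappa_0-3\eta).\tag{9}$$
The bounds (8) and (9) differ by $4\eta^2/\sqrt N$.

*Precision.* The algorithm outputs rational matrices with entries in $[-1,1]$ that are within $N^{-2}$ of those in (6). This can be done in polynomial time, except on an event of probability $o(1)$. The rounding changes each row of $S$ by $O(N^{-3/2})$ in length, so Observation 10 still applies. It changes $\omega(W)$ and $\langle W,C\rangle$ by $O(N^{-2})$. We may therefore take $\beta=\eta^2$. ∎

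### 5.3. From Correlations to Tournaments

**Lemma 12.** *Let $C\in[-1,1]^{M\times N}$ with $M\ge N$, and let $n=N+4M$. One can compute in polynomial time an $n\times n$ tournament matrix $P$ such that:*

*(a) if $C\in\mathcal C$, then $P$ is a RUM;*

*(b) for every $q\in[1,\infty]$, we have $\min_{C'\in\mathcal C}\|C-C'\|_q\le40(n/N)^2\,\epsilon_q(P)$.*

*Proof.* The items form five blocks: the rows $A$, the columns $J$, and three blocks $D_1,D_2,D_3$ of $M$ *anchors* each. Let $a,j,d_1,d_2,d_3$ denote items of the respective blocks. Recalling that $P_{u,v}$ is the target probability of $u\prec v$, set
$$P_{a,j}=\frac{1+C_{aj}}4,\qquad P_{d_1,d_2}=P_{d_2,d_3}=P_{d_1,d_3}=P_{d_1,a}=P_{j,d_3}=1.$$
The reversed pairs get the complementary probabilities, and all remaining pairs get $1/2$.

(a) Write $C=\mathrm E\,yx^\top$. Multiplying $(x,y)$ by a common uniform sign, we may assume that its distribution is symmetric. Let $J^\pm=\{j:x_j=\pm1\}$ and $A^\pm=\{a:y_a=\pm1\}$. Rank the items as
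$$J^-\prec D_1\prec A^+\prec D_2\prec J^+\prec D_3\prec A^-,\tag{10}$$
with a uniformly random order inside each of the seven groups.

Then $a\prec j$ exactly when $y_a=x_j=1$, which has probability $(1+C_{aj})/4$. The comparisons prescribed with probability one always hold. All the others have probability $1/2$ by symmetry.

(b) Fix a permutation and a tuple $(a,j,d_1,d_2,d_3)$. Define
$$x_j=2[d_2\prec j]-1,\qquad y_a=2[a\prec d_2]-1.$$
Consider the following two affine functions of the comparisons:
$$Y=4[a\prec j]-2[d_2\prec j]-2[a\prec d_2]+1,$$
$$\begin{aligned}Z={}&[a\prec d_1]+\big([d_1\prec j]-[d_2\prec j]+[d_2\prec d_1]\big)\\&+[d_3\prec j]+\big([d_2\prec a]-[d_3\prec a]+[d_3\prec d_2]\big).\end{aligned}$$
We claim that
$$0\le Y-y_ax_j\le4Z.\tag{11}$$
Both expressions in parentheses are nonnegative, by transitivity. Moreover,
$$Y-y_ax_j=4\big([a\prec j]-[a\prec d_2\prec j]\big).$$
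This is zero except in two cases, in each of which it equals four.

- If $a\prec j\prec d_2$, then either $a\prec d_1$ or $d_1\prec j\prec d_2$. The first line of $Z$ is at least one.
- If $d_2\prec a\prec j$, then either $d_3\prec j$ or $d_2\prec a\prec d_3$. The second line of $Z$ is at least one.

This proves (11).

Now let $R$ be any RUM. Draw $\pi\sim R$ and independent uniform anchors $d_1,d_2,d_3$, and let $C'=\mathrm E\,yx^\top\in\mathcal C$. Write $Y(R)$ and $Z(R)$ for the result of replacing each $[u\prec v]$ by $R_{u,v}$, and likewise for $P$. By construction, $Y(P)=C_{aj}$ and $Z(P)=0$. So (11) gives
$$|C_{aj}-C'_{aj}|\le\operatorname*{avg}_{d_1,d_2,d_3}\Big(|Y(R)-Y(P)|+4\,|Z(R)-Z(P)|\Big).$$
The expression being averaged is bounded by a sum of terms $|R_{u,v}-P_{u,v}|$ whose coefficients total $8+32=40$.

When the tuple is uniform, each pair $(u,v)$ in this sum is uniform on the product of two distinct blocks. Such a product contains at least $N^2$ pairs. Hence each term has $q$-norm at most $(n/N)^2\rho_q(R,P)$. Jensen's inequality and the triangle inequality complete the proof. ∎

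### 5.4. The Main Theorem

Write $\bar q=\max(2,q)$, with the convention $1/\infty=0$.

**Theorem 13.** *Assume Gap-ETH. There is $\alpha>0$ such that, for every fixed $q\in[1,\infty]$, no bounded-error randomized algorithm running in time $O(2^{\alpha n})$ can distinguish between the following two cases for an $n\times n$ tournament matrix $P$:*

- *$P$ is a RUM;*
- *$\epsilon_q(P)\ge\alpha\,n^{-1/\bar q}$.*

*In particular, the gap for average error is $\alpha/\sqrt n$.*

*Proof.* Map the formula to a graph by Fact 5.

For $q\le2$, take $C$ and $W$ from Theorem 11. The following holds with probability $1-o(1)$. A yes-graph gives $C\in\mathcal C$. A no-graph gives, for every $C'\in\mathcal C$,
$$\|C-C'\|_q\ge\|C-C'\|_1\ge\langle W,C-C'\rangle\ge\beta/\sqrt N.$$

For $q>2$, take $M=N$ and $C=\Gamma$ from Lemma 9. A yes-graph gives $C=\mathrm E\,xx^\top\in\mathcal C$. For a no-graph, $B\succeq0$ implies
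$$y^\top Bx\le\sqrt{(y^\top By)(x^\top Bx)}\le(1-\gamma)N$$
for all sign vectors $x,y$. Since $\operatorname{tr}(B\Gamma)=N$, every $C'\in\mathcal C$ satisfies
$$\sum_{a,j}B_{aj}(C_{aj}-C'_{aj})\ge\gamma N.$$
The matrix $B$ has $O(N)$ nonzero entries, each of magnitude at most one. Hölder's inequality thus gives $\|C-C'\|_q=\Omega(N^{-1/q})$.

In both cases, Lemma 12 produces a tournament on $n=\Theta(N)=O(v)$ items. It is a RUM for a yes-graph, and it has $\epsilon_q(P)=\Omega(n^{-1/\bar q})$ for a no-graph. For a small enough $\alpha$, an algorithm as in the statement would contradict Hypothesis 4. ∎

**Corollary 14.** *The following statements hold for randomized algorithms, even if these are required to succeed only when $P$ is a RUM.*

*(i) Under Gap-ETH, for each fixed $q<\infty$ there is $\alpha'>0$ such that Problem 3 cannot be solved in time $2^{\alpha'\delta^{-\bar q}}\mathrm{poly}(n)$.*

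*(ii) Under Gap-ETH, no polynomial-time algorithm solves Problem 3 for $q=1$ with accuracy $\delta(n)=o(1/\sqrt{\log n})$.*

*(iii) Assume only randomized ETH, i.e., that 3SAT needs randomized time $2^{\Omega(v)}$. Then there is a constant $b$ such that Problem 3 for $q=1$ cannot be solved in time $2^{\delta^{-2}/\log^b(2/\delta)}\mathrm{poly}(n)$.*

*Proof.* (i) Run the algorithm with $\delta=\frac\alpha2n^{-1/\bar q}$, stop it at its time bound, and evaluate the error of its output. This distinguishes the two cases of Theorem 13. For small $\alpha'$, it takes time $O(2^{\alpha n})$.

(ii) Replace each item by $K$ copies, and let two copies of the same item beat each other with probability $1/2$. Call the resulting matrix $P'$. If $P$ is a RUM, so is $P'$.

Conversely, given a RUM $R'$ on the copies, restrict it to one uniformly random copy of each item. This defines a RUM $R$ on the original items. At least half of the pairs join copies of different items, so $\rho_1(R,P)\le2\rho_1(R',P')$. Hence $\epsilon_1(P')\ge\epsilon_1(P)/2$.

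Suppose that running the algorithm on $P'$ and evaluating its output takes time $(nK)^t$. Choose $K=2^{\lfloor\alpha n/(2t)\rfloor}$. The time is then $O(2^{\alpha n})$, and the accuracy is $\delta(nK)=o(1/\sqrt n)$. This contradicts Theorem 13.

(iii) By the sparsification lemma (Impagliazzo et al., 2001), we may assume that the formula has $O(v)$ clauses. The PCP of Dinur (2007) maps it in polynomial time to a 3CNF formula with $v\operatorname{polylog}v$ clauses and a constant gap. Our reduction then has $\delta^{-2}=\Theta(n)\le v\operatorname{polylog}v$. For a large enough $b$, the stated running time is $2^{o(v)}$. ∎

## 6. Other Dense Problems

In Theorem 11, the number $\langle W,C\rangle$ is known to the reduction. It is at most $\omega(W)$ for a yes-graph, and at least $\omega(W)+\beta/\sqrt N$ for a no-graph. So, under Gap-ETH, estimating $\omega(W)$ to within $\beta/(3\sqrt N)$ takes time $2^{\Omega(N)}$. This transfers to the classical dense problems.

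**Corollary 15.** *Assume Gap-ETH. There is $\alpha'>0$ such that none of the following quantities can be estimated to within $\pm\delta n^2$ in randomized time $2^{\alpha'/\delta^2}\mathrm{poly}(n)$:*

*(i) the maximum of $y^\top Sx$ over sign vectors $x,y$, for a $\pm1$ matrix $S$ with $n$ rows and columns in total (the Gale–Berlekamp game);*

*(ii) the maximum cut of a simple graph on $n$ vertices;*

*(iii) the minimum feedback arc set of an unweighted tournament on $n$ vertices.*

*Proof.* We first give instances with $n_0=\Theta(N)$ vertices and bounded weights, whose optima are known affine functions of $\omega(W)$ with slopes of magnitude $\Theta(N^2)$.

For (i), take $W$ itself.

For (ii), create vertices $(a,\sigma)$ and $(j,\tau)$ for all rows $a$, columns $j$ and signs $\sigma,\tau$. Give the pair $\{(a,\sigma),(j,\tau)\}$ the weight $(1-\sigma\tau W_{aj})/2$, and give every other pair the weight $1/2$. For a cut $f\in\{\pm1\}^{n_0}$, let
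$$y_a=\frac{f_{a,+}-f_{a,-}}2,\qquad x_j=\frac{f_{j,+}-f_{j,-}}2.$$
Expanding the weight of the cut gives
$$\frac{n_0^2}8-\frac18\Big(\sum_uf_u\Big)^2+y^\top Wx.$$
Its maximum is $n_0^2/8+MN\omega(W)$, attained by a cut that separates the two vertices of every row and of every column.

For (iii), use the items and the functions $Y,Z$ of Lemma 12, and let
$$\Phi(\pi)=\operatorname*{avg}_{a,j,d_1,d_2,d_3}\big(W_{aj}Y-4Z\big).$$
By (11) and $|W_{aj}|\le1$, we have $\Phi(\pi)\le\omega(W)$. A ranking of the form (10) has $Z=0$ and $Y=y_ax_j$, so $\max_\pi\Phi(\pi)=\omega(W)$. The function $\Phi$ is affine in the comparisons, with coefficients $O(1/N^2)$. Scaling it by $\Theta(N^2)$ gives a weighted FAS instance with antisymmetric weights in $[-1,1]$.

To remove the weights, replace each vertex by $n_0$ copies, with weight zero between copies of the same vertex. This multiplies the optimum by exactly $n_0^2$. Indeed, one inequality follows by treating all copies alike, and the other by restricting a solution to one random copy of each vertex. There are now $n=n_0^2$ vertices.

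Replace each weight independently by a sign, an edge indicator, or an arc orientation with the same expectation. Hoeffding's inequality and a union bound over at most $n!$ solutions show that, with high probability, every value changes by
$$O\big(n^{3/2}\sqrt{\log n}\big)=o\big(n^2/\sqrt N\big).$$
The gap is $\Theta(n^2/\sqrt N)$. Taking $\delta$ to be a small multiple of $N^{-1/2}$ proves the claim. ∎

The bound also applies to the problem studied by Chierichetti et al. (2023).

**Corollary 16.** *Assume Gap-ETH and fix $k\ge3$. Given a winner distribution for every slate of size $k$, consider the problem of finding a RUM whose average total variation error is within $\delta$ of the minimum. There is $\alpha'>0$ such that this cannot be done in randomized time $2^{\alpha'/\delta^2}\mathrm{poly}(n)$.*

## 7. Conclusions

Under Gap-ETH, fitting a RUM to head-to-head contests with excess average error $\delta$ has exponent $\Theta(1/\delta^2)$, whether or not a perfect fit exists. The observed success of heuristics must therefore depend on some property of real data beyond its being representable by a RUM.

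Several questions remain. Our bounds for $2\le q<\infty$ differ by a polylogarithmic factor in the exponent, and we lose a similar factor when ETH replaces Gap-ETH. For slates of size three or more, we do not know whether the lower bound survives the promise of a perfect fit. Finally, under Gap-ETH, Corollary 15 implies that a multiplicative $(1+\delta)$-approximation for FAS in tournaments needs exponent $\Omega(1/\delta^2)$. Can the approximation scheme of Kenyon-Mathieu & Schudy (2007) be improved to match?

## Supplementary Material

## A. Missing Proofs

### A.1. Proof of Fact 5

By the expander replacement of Papadimitriou & Yannakakis (1991), we may assume that every variable occurs $O(1)$ times. This preserves satisfiability, and it changes the size and the gap by constant factors.

The textbook reduction to 3-coloring uses one palette triangle, with vertices named *true*, *false* and *base*, and a constant-size gadget for each variable and each clause. Only the palette has large degree. Give each gadget its own palette, and place a constant-degree expander on the set of palettes. For each expander edge, join every vertex of one palette to the two differently named vertices of the other. The resulting graph has bounded degree and $\Theta(m)$ edges. It is 3-colorable if the formula is satisfiable.

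Suppose that a coloring has $t$ monochromatic edges, and classify the palettes by their triples of colors. If an expander edge joins two different classes, then there is a monochromatic edge inside or between its two palettes. So there are $O(t)$ such expander edges. By expansion, all but $O(t)$ palettes belong to the largest class.

If that class is improperly colored, then $t=\Omega(m)$. Otherwise, read an assignment from the variable gadgets. For all but $O(t)$ clauses, the gadgets of the clause and of its variables are properly colored and use palettes of the largest class. Every such clause is satisfied. Hence $t=\Omega(\gamma_0m)$. ∎

### A.2. Proof of Corollary 16

Take an $n\times n$ matrix $P$ from Theorem 13 with $q=1$, and add $n$ dummy items. Call a $k$-slate *informative* if it contains exactly two original items. The fraction $\lambda$ of informative slates is bounded away from zero and one.

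On an informative slate with original items $i,j$, let $j$ win with probability $P_{i,j}$ and let $i$ win otherwise. On every other slate, independently choose a uniformly random member and let it win with probability one.

Consider any RUM $R$. On an informative slate, $j$ wins under $R$ with probability at most $R_{i,j}$, and $i$ wins with probability at most $R_{j,i}$. The total variation error is therefore at least $|R_{i,j}-P_{i,j}|$. Equality holds if $R$ always ranks the dummies lowest.

On any other slate, the error is the probability that the designated member loses. For a fixed permutation, these errors are independent indicators with mean $1-1/k$, and there are $\Theta(n^k)$ of them. Apply Hoeffding's inequality and a union bound over the $(2n)!$ permutations. With high probability, the average error on these slates is
$$1-\frac1k\pm O\Big(\sqrt{n^{1-k}\log n}\Big)=1-\frac1k\pm o(n^{-1/2})$$
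for every permutation, and hence for every RUM.

The minimum average error is thus
$$(1-\lambda)(1-1/k)+\lambda\,\epsilon_1(P)\pm o(n^{-1/2}).$$
Running the fitting algorithm with $\delta=\lambda\alpha/(3\sqrt n)$ and evaluating its output distinguishes the two cases of Theorem 13. For a small enough $\alpha'$, this takes time $O(2^{\alpha n})$, a contradiction. ∎
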